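# On the soft model of visual cortex: what is lost by pooling over disks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which images are distinguished by the "soft" hierarchical model of Caponnetto, Poggio and Smale, when patches are placed at every position of a wide retina and the templates are complete. All the loss of information occurs in the first layer, which blurs the image by a disk. This blur has an infinite-dimensional kernel, but we prove that it is injective on piecewise constant images with a closed edge set of σ-finite length. For general binary images the situation is the opposite: each is arbitrarily close to a continuum of binary images that the model cannot tell apart. We also give a criterion, sharp up to a boundary margin and a borderline case, for a continuous gray image to be a weak limit of binary images with exactly its responses.

## 1 Introduction

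Hierarchical models of the ventral stream alternate template matching and pooling. The "soft" model of Caponnetto, Poggio and Smale [5] combines three particular choices: images take the values ±1, patches are disks, and complex units average their inputs. We ask which images such a model can tell apart.

Its first layer sees an image $f$ only through the integrals

$$\int_{B(z,r)} f(x)\,dx \tag{1}$$

over disks of one radius $r$. We call two images *metamers* if these integrals agree. The wave $\cos(\xi\cdot x)$ is a metamer of $0$ whenever $r|\xi|$ is a positive zero of the Bessel function $J_1$. This does not answer the question, because such waves are not binary and the later layers are not linear.

Selectivity has been studied for max pooling on strings [15] and for pooling over compact groups [1]. The recovery of $f$ from (1) belongs to the Pompeiu problem. Classical uniqueness theorems require a second radius [19] [3], decay at infinity [17], or knowledge of $f$ on a whole disk [11] [18]. A different one-radius problem, with centers restricted to the boundary of a set, is treated in [4].

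On the side of non-uniqueness, every gray image shares any finite set of X-ray projections with a binary image [9]. Indicator functions with thin spectrum are constructed in [13] [12], where the permitted spectrum contains arbitrarily large balls. Here only a sequence of circles is available. Banakh and Protasov [2] asked for a measurable set bisecting every unit disk of the plane. We do not address existence on the whole plane, but Proposition 3.1 shows that the boundary of such a set cannot have σ-finite length.

Section 2 sets up the model. Section 3 gives a local one-radius uniqueness theorem for piecewise constant images, with no smoothness assumption on their edges. Section 4 uses it to describe what every layer retains. Section 5 gives the criterion for binary metamers. The proofs follow the references.

## 2 The soft model with patches at every position

Let $B_\rho$ be the open disk of radius $\rho$ about the origin. The retina is $R=B_\sigma$. An *image* is a measurable function $f:R\to[-1,1]$, taken up to null sets. It is *binary* if $|f|=1$.

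Fix patch radii $0<\sigma_0<\dots<\sigma_K$ and put $r_j=\sigma_j-\sigma_{j-1}$. The layers in [5] are finite. We work with their continuum version, in which layer $j$ has a patch centered at every $z\in B_{\sigma-\sigma_j}$. The children of this patch have their centers in $B(z,r_j)$.

Let $T_j$ be a countable family of template images with positive weights of sum one. We write $\operatorname{Av}$ for averages, weighted in the case of templates. The lowest features are $\phi_0(f,z)=f(z+\cdot)\in\mathcal H_0=L^2(B_{\sigma_0})$, with normalized area measure. For $j\ge1$ the complex units respond by

$$C_j(f,z)(t)=\operatorname*{Av}_{y\in B(z,r_j)}\langle\phi_{j-1}(f,y),\phi_{j-1}(t,0)\rangle,\qquad t\in T_{j-1}. \tag{2}$$

Given $\lambda_j>0$, the features $\phi_j$ are defined up to isometry by

$$\langle\phi_j(f,z),\phi_j(f',z')\rangle=\exp\Big(-\lambda_j\operatorname*{Av}_{t\in T_{j-1}}\big(C_j(f,z)(t)-C_j(f',z')(t)\big)^2\Big). \tag{3}$$

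Their closed span is a separable Hilbert space $\mathcal H_j$. We make two standing assumptions.

**Hypothesis 2.1** *For $j<K$, the vectors $\phi_j(t,0)$, $t\in T_j$, span a dense subspace of $\mathcal H_j$.*

**Hypothesis 2.2** *For $1\le j\le K$, we have $\sigma>\sigma_j+2r_j$.*

The first can always be met, by separability, and ensures that any loss is due to pooling. The second says that the retina is wide, and implies $\sigma>3r_1$.

## 3 Cartoons and local histograms

**Definition 3.1** *A cartoon on $B_\rho$ is a bounded real function which is locally constant outside a relatively closed set of σ-finite length (one-dimensional Hausdorff measure).*

Cartoons form a vector space. They may have infinitely many regions and gray levels, and their edges need not be curves.

**Proposition 3.1** *Let $\rho>3r$. If a cartoon on $B_\rho$ has zero integral over $B(z,r)$ for every $|z|<\rho-r$, then it vanishes almost everywhere.*

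Some lower bound on $\rho$ is needed. If $r<\rho<2r$, any nonzero cartoon of integral zero supported in $B_{2r-\rho}$ is a counterexample. We do not settle the range $2r\le\rho\le3r$.

The proof starts from the known fact that singularities at opposite ends of a diameter must cancel each other [14]. We show that this forces part of the edge set to lie on a smooth curve. A jump across that curve then requires a logarithmic singularity at distance $2r$, which a bounded function cannot have.

Applied to level sets, the result gives a nonlinear uniqueness theorem.

**Proposition 3.2** *Let $\rho>3r$ and let $F,F'$ be real Lipschitz functions on $B_\rho$. If they have the same distribution of values on $B(z,r)$ for every $|z|<\rho-r$, then $F=F'$.*

So local histograms at one scale determine a Lipschitz image, although local means do not.

## 4 The selectivity of the layers

From now on $r=r_1$, and metamers are images for which (1) agrees at every $|z|<\sigma-r$.

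**Proposition 4.1** *Let $1\le j\le K$. Two images satisfy*

$$\phi_j(f,z)=\phi_j(f',z)\qquad\text{for all } z\in B_{\sigma-\sigma_j}$$

*if and only if they are metamers. In particular, every layer distinguishes any two different cartoon images.*

The statement concerns a whole layer. Each unit forgets the positions of its children, but above the first layer the units together lose nothing.

The shape of the patches matters. Suppose disks are replaced by squares, and radii by half-sides. Then equal black and white stripes of period $2r_1$ are invisible. Moreover, unless $r_1/r_2$ is an integer, the images $\pm\cos(\pi x_1/r_2)$ are distinguished by the first layer and confused by the second.

## 5 Binary metamers

**Definition 5.1** *An image $g$ has exact halftones if it is a weak limit in $L^2(R)$ of binary metamers of $g$.*

Every image is a weak limit of binary images, so the constraint is the exact equality of responses. It is governed by the following quantity.

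**Definition 5.2** *Let $\Lambda_\rho(g)$ be the supremum of $\int hg^2$ over all real $h\in C_c(B_\rho)$ with $\int h=1$ and*

$$\sum_{k\in\mathbb Z}h(x+2kr\theta)\ge0\qquad\text{for all }x\in\mathbb R^2,\ \theta\in S^1. \tag{4}$$

Nonnegative weights satisfy (4), so $\Lambda_\rho(g)\ge\|g\|_{L^\infty(B_\rho)}^2$. Weights that change sign can make it larger.

**Proposition 5.1**

*(a) If an image $g$ has exact halftones, then $\Lambda_{\sigma-r}(g)\le1$.*

*(b) If $g$ is continuous on $B_\rho$ for some $\rho>\sigma$ and $\Lambda_\rho(g)<1$, then $g|_R$ has exact halftones, and it has a continuum of binary metamers.*

For $g$ continuous on the plane, put $\Lambda=\sup_\rho\Lambda_\rho(g)$. Then $\Lambda^{-1/2}$ is an exact critical contrast. The function $\gamma g$ has exact halftones on every retina if $0<\gamma<\Lambda^{-1/2}$, and on no sufficiently large retina if $\gamma>\Lambda^{-1/2}$.

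For example, suppose $g$ is continuous and depends on one linear coordinate. Using (4) along its level lines gives $\Lambda=\sup g^2$. So every such grating with $\sup|g|<1$ has exact halftones.

The criterion has a simple interpretation. A halftone must add oscillations of local variance $1-g^2$. A fast invisible oscillation in direction $\theta$ has the same energy at all the points $x+2kr\theta$. The proposition says that, up to the stated margins, this is the only obstruction.

**Proposition 5.2**

*(a) Every $L^2$ neighborhood of a binary image contains a continuum of binary images which are metamers of one another.*

*(b) There is a smooth image $g$ with $\sup|g|<1$ which has no binary metamer.*

Thus the space $L^2(R,\{-1,1\})$ used in [5] contains a dense class on which the model is perfectly selective, the cartoons, and a dense class on which selectivity fails. No choice of templates, and no learning above the first layer, removes this failure. Part (b) shows that the X-ray theorem of [9] has no analogue for disks.

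## A Proofs

We rescale so that $r=1$. A bounded real function on $B_\rho$ is *invisible* if its integral over $B(z,1)$ vanishes for every $|z|<\rho-1$.

**Lemma A.1** *Let $u$ be invisible on $B_\rho$ and let $O\subset B_{\rho-1}$ be open and convex. Let $d\in C^\infty(O)$ be real, with $|\nabla d|=1$ and $|\Delta d|<1$, and put $X_\pm z=z\pm\nabla d(z)$. For every $\varphi\in C_c^\infty(O)$ there are smooth functions $\varphi_l^\pm$ supported in $\operatorname{supp}\varphi$, with $\varphi_0^\pm=\varphi\sqrt{1\pm\Delta d}$, such that for every $N$, as $\tau\to+\infty$,*

$$\sum_{l<N}\tau^{-l}\int\big[u(X_+z)\varphi_l^+(z)+i\,u(X_-z)\varphi_l^-(z)\big]e^{i\tau d(z)}dz=O(\tau^{-N}). \tag{5}$$

PROOF: The gradient of the disk integral is $\int_{S^1}u(z+\theta)\theta\,d\theta$, and it vanishes as a distribution. Testing it against $\varphi e^{i\tau d}\nabla d$ gives $\int u\Phi_\tau=0$, where

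$$\Phi_\tau(x)=\int_{S^1}\varphi(x-\theta)\,\theta\cdot\nabla d(x-\theta)\,e^{i\tau d(x-\theta)}d\theta .$$

The Hessian of $d$ has eigenvalues $0$ and $\Delta d$. Since $O$ is convex, $X_\pm$ are diffeomorphisms onto their images, with Jacobians $1\pm\Delta d$.

Write $z=x-\theta$. The phase is stationary exactly when $\theta=\pm\nabla d(z)$, that is, when $x=X_\pm z$. Its second derivative there is $\pm1+\Delta d(z)$. Stationary phase with parameters [10, §7.7] gives a full expansion of $\Phi_\tau$, uniform in $x$, with leading contributions

$$\pm e^{\pm i\pi/4}\sqrt{2\pi/\tau}\;\varphi(z)\,(1\pm\Delta d(z))^{-1/2}e^{i\tau d(z)} .$$

Substitute $x=X_\pm z$ in $\int u\Phi_\tau=0$ and divide by $e^{i\pi/4}\sqrt{2\pi/\tau}$. ∎

PROOF OF PROPOSITION 3.1: Let $u$ be an invisible cartoon with edge set $\Gamma$. In the first three steps we suppose that $u$ is not a.e. constant on $B_{\rho-2}$, and reach a contradiction.

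*Step 1: finding jumps.* There are two open disks in $B_{\rho-2}\setminus\Gamma$ on which $u$ takes different values. For $\theta$ in a nonempty open set, an interval of lines perpendicular to $\theta$ meets both disks.

Distinct circles share at most two points, so only countably many circles meet $\Gamma$ in positive length. By Fubini's theorem on $\Gamma\times S^1$, the set $B_{\rho-2}\cap\Gamma\cap(\Gamma-2\theta)$ has zero length for a.e. $\theta$. Choose $\theta$ with both properties, and rotate so that $\theta=e_1$.

By the coarea inequality, almost every vertical chord of $B_{\rho-2}$ meets $\Gamma$ in a countable set. Almost every one also misses $\Gamma\cap(\Gamma-2e_1)$. On such a chord through both disks, the distributional derivative of $u$ has nonempty countable closed support. That support has an isolated point $x$. So $u$ has an isolated jump at $x$ along the chord, and $x+2e_1\notin\Gamma$.

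There are only countably many rational rectangles. Replacing $u$ by $-u$ if needed, we therefore obtain an open rectangle $Q=I\times I'\subset B_{\rho-2}$, a number $\delta>0$, and a set $E\subset I$ of positive measure such that:

* $u$ is constant on $Q+2e_1$;
* for $x_1\in E$, the function $u(x_1,\cdot)$ agrees a.e. on $I'$ with a step function having a single jump $J(x_1)\ge\delta$, located at a point $y(x_1)$ of the closed middle third of $I'$.

*Step 2: the jumps lie on a smooth curve.* Apply Lemma A.1 with $O=Q+e_1$ and $d(z)=z_1$. The terms containing $X_+$ decrease faster than any power of $\tau$. If $\int u\varphi e^{i\tau x_1}=O(\tau^{-n})$ for all $\varphi\in C_c^\infty(Q)$, then (5) improves this to $O(\tau^{-n-1})$. By induction these integrals decrease rapidly. Since $u$ is real, the same holds as $\tau\to-\infty$.

Hence $x_1\mapsto\int u(x_1,x_2)\psi(x_2)dx_2$ agrees a.e. with a smooth function, for every $\psi\in C_c^\infty(I')$. Take $\psi=1$ on the middle third. On $E$ we have

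$$J=-\int u\,\psi'\,dx_2,\qquad Jy=-\int u\,(x_2\psi)'\,dx_2 .$$

Remove a null set from $E$ and choose a density point $x_1^*\in E$. Near $x_1^*$, the function $y$ agrees on $E$ with a smooth function. Let $\gamma$ be the graph of that function and $x^*$ its point over $x_1^*$.

*Step 3: a smooth curve cannot carry the jumps.* Parametrize $\gamma$ by arc length. Choose the unit normal $\nu$, with $\gamma''=\kappa\nu$, so that $\kappa\le0$ at $x^*$. Near $z^*=x^*+\nu(x^*)$ define $d$ by

$$d\big(\gamma(s)+(1+t)\nu(s)\big)=t .$$

Then $\nabla d=\nu(s)$ and $\Delta d(z^*)=|\kappa|/(1+|\kappa|)<1$. So Lemma A.1 applies on a small disk $O$ about $z^*$. The point $X_-z$ lies at signed distance $d(z)$ from $\gamma$.

For real $\varphi$, let $U_\pm(t)$ be the integral of $(u\circ X_\pm)\varphi_0^\pm$ over the curve $\{d=t\}$. These functions are real, bounded and compactly supported. Put

$$H(\tau)=\int(U_++iU_-)(t)e^{i\tau t}dt .$$

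By (5) with $N=2$ and Plancherel's theorem, $H(\tau)$ equals $\tau^{-1}$ times an $L^2$ function, plus $O(\tau^{-2})$, for $\tau\ge1$. So $H$ is integrable on $[0,\infty)$. Now

$$\operatorname{Re}\int_0^\infty H(\tau)e^{-\epsilon\tau}d\tau=\int\frac{\epsilon\,U_+(t)}{\epsilon^2+t^2}dt-\int\frac{t\,U_-(t)}{\epsilon^2+t^2}dt .$$

Since $U_+$ is bounded, the last integral stays bounded as $\epsilon\to0$.

Near $x^*$, use as coordinates $x_1$ and the signed distance $t$ from $\gamma$. We can choose $\varphi$ so that this last integral becomes

$$\iint u(x_1,t)\,\alpha(x_1)\beta(t)\frac{t}{\epsilon^2+t^2}\,dt\,dx_1 ,$$

where $\alpha,\beta\ge0$ are any smooth bumps of small support, with $\beta$ even and $\beta(0)=1$. Its absolute value is at least

$$\Big(\delta\int_E\alpha-2\|u\|_\infty\int_{I\setminus E}\alpha\Big)\int_0^\infty\frac{t\beta(t)}{\epsilon^2+t^2}dt .$$

Since $x_1^*$ is a density point, a sufficiently concentrated $\alpha$ makes the first factor positive. The second factor tends to infinity, a contradiction.

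*Step 4: continuation.* Thus $u$ is a.e. constant on $B_{\rho-2}$. The constant is zero because $\rho-2>1$. The rest is a classical argument [11] [18].

After mollifying, with an arbitrarily small loss in the radii, we may assume that $u$ is smooth. Each angular Fourier component $v(|x|)e^{in\arg x}$ also has zero disk integrals. Suppose that the maximal interval $[0,b]$ on which $v$ vanishes has $1<b<\rho$.

For $s$ slightly larger than $b$, the unit disk centered at $(s-1,0)$ meets the circle $|x|=y$, $b\le y\le s$, in an arc of half-angle $\vartheta$, where

$$1-\cos\vartheta=\frac{(s-y)(2-s+y)}{2y(s-1)} .$$

It follows that $\int_b^s v(y)\sqrt{s-y}\,k(s,y)\,dy=0$, with $k$ smooth and positive on the diagonal. Integrating against $(t-s)^{-1/2}$ over $b<s<t$ gives $\int_b^t v(y)(t-y)k_1(t,y)\,dy=0$, with $k_1$ of the same kind. Two differentiations and Gronwall's inequality show that $v$ vanishes beyond $b$. This contradiction proves $u=0$. ∎

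PROOF OF PROPOSITION 3.2: For a.e. $c$, the closed set $\{F=c\}\cup\{F'=c\}$ has finite length, by the coarea formula. Then $\mathbf 1\{F>c\}-\mathbf 1\{F'>c\}$ is an invisible cartoon, so it vanishes a.e. As this holds for a dense set of $c$, continuity gives $F=F'$. ∎

PROOF OF PROPOSITION 4.1: By (3), equality of the features $\phi_j$ at $z$ is equivalent to equality of the responses $C_j$. By Hypothesis 2.1, this is equivalent to

$$\operatorname*{Av}_{y\in B(z,r_j)}\phi_{j-1}(f,y)=\operatorname*{Av}_{y\in B(z,r_j)}\phi_{j-1}(f',y). \tag{6}$$

For $j=1$, equation (6) says that the disk integrals (1) agree at all centers in $B(z,\sigma_0)$. These centers fill $B_{\sigma-r_1}$, which proves the case $j=1$. Each layer determines the next, so it remains to show that layer $j\ge2$ determines layer $j-1$.

Assume (6). Let $\eta$ be the difference of the laws of $C_{j-1}(f,y)$ and $C_{j-1}(f',y)$, for $y$ uniform in $B(z,r_j)$. It is a signed measure on the compact cube $[-1,1]^{T_{j-2}}$, equipped with the weighted $\ell^2$ norm. We use the standard argument for Gaussian kernels [6]. With $\lambda=\lambda_{j-1}$,

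$$0=\iint e^{-\lambda\|p-q\|^2}d\eta(p)\,d\eta(q)=\sum_{n\ge0}\frac{(2\lambda)^n}{n!}\Big\|\int p^{\otimes n}e^{-\lambda\|p\|^2}d\eta(p)\Big\|^2 .$$

All moments of $e^{-\lambda\|p\|^2}\eta$ vanish, so $\eta=0$ by the Stone–Weierstrass theorem.

Hence, for each template $t$, the functions $C_{j-1}(f,\cdot)(t)$ and $C_{j-1}(f',\cdot)(t)$ have the same distribution on each disk $B(z,r_j)$. By (2) they are disk averages of bounded functions, and so are Lipschitz. Their domain has radius $\sigma-\sigma_{j-1}>3r_j$. Proposition 3.2 shows that they coincide.

The assertion on cartoons follows from Proposition 3.1 applied to $f-f'$. ∎

For compactly supported $h$ we now write $\Sigma h(x,\theta)=\sum_kh(x+2k\theta)$. If $h$ is continuous and $\Sigma h=0$, then all line integrals of $h$ vanish, so $h=0$. Also $\int h$ is the integral of $\Sigma h(\cdot,\theta)$ over the strip $0\le x\cdot\theta<2$. Thus $\Sigma h\ge0$ implies $\int h>0$ unless $h=0$.

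**Lemma A.2** *Let $w_n$ be uniformly bounded and invisible on $R$, with $w_n\rightharpoonup0$ and $w_n^2\rightharpoonup V$. Then $\int hV\ge0$ for every $h\in C_c(B_{\sigma-1})$ with $\Sigma h\ge0$.*

PROOF: Extend $w_n$ by zero, so that $\widehat w_n\to0$ locally uniformly. By [8] [16], a subsequence has a defect measure. This is a measure $\mu\ge0$ on $\mathbb R^2\times S^1$, with first marginal $V\,dx$, such that

$$\langle\varphi\,\psi(D/|D|)w_n,w_n\rangle\to\int\varphi(x)\psi(\theta)\,d\mu$$

for $\varphi\in C_0(\mathbb R^2)$ and $\psi\in C(S^1)$, where $D=-i\nabla$.

The defect measure of $e^{\pm i|D|}w_n$ is the image of $\mu$ under $(x,\theta)\mapsto(x\mp\theta,\theta)$. This follows by expanding $\varphi$ in exponentials $e^{i\eta\cdot x}$, since $|\xi+\eta|-|\xi|-\eta\cdot\xi/|\xi|\to0$ as $|\xi|\to\infty$.

The functions $w_n*\mathbf 1_{B_1}$ tend to zero in $L^2$ and vanish on $B_{\sigma-1}$. The kernel of $(1-\Delta)^{3/4}$ is smooth off the diagonal, so their images under this operator tend to zero in $L^2_{\rm loc}(B_{\sigma-1})$. The asymptotics of $J_1$ give

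$$(1+|\xi|^2)^{3/4}\,\widehat{\mathbf 1}_{B_1}(\xi)=c\cos(|\xi|-3\pi/4)+o(1),\qquad c\ne0 .$$

Therefore $e^{-3\pi i/4}e^{i|D|}w_n+e^{3\pi i/4}e^{-i|D|}w_n\to0$ in $L^2_{\rm loc}(B_{\sigma-1})$. The two defect measures thus agree over that disk:

$$\int q(x+\theta,\theta)\,d\mu=\int q(x-\theta,\theta)\,d\mu,\qquad q\in C_c(B_{\sigma-1}\times S^1). \tag{7}$$

Choose $0\le\chi\in C_c(B_{\sigma-1})$ equal to $1$ on $\operatorname{supp}h$, and put $p=\chi/\max(1,\Sigma\chi)$. Then

$$\int hV=\sum_k\int h(x)\,p(x+2k\theta,\theta)\,d\mu=\sum_k\int h(x-2k\theta)\,p(x,\theta)\,d\mu=\int p\,\Sigma h\,d\mu\ge0 .$$

The second equality applies (7) $|k|$ times. This is allowed because all intermediate points lie in the convex hull of $\operatorname{supp}\chi$. ∎

We turn to the construction of binary metamers. Let $\mathcal A$ be the space of bounded continuous real functions on $\mathbb R^2\times S^1$ satisfying $a(x+2\theta,\theta)=a(x,\theta)$. Write $\bar a(x)=\operatorname{Av}_\theta a(x,\theta)$. Let $R'$ be the closed disk of radius $\sigma+1$, and let $L\ge1$ bound the number of points of any progression $x+2\mathbb Z\theta$ in $R'$.

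**Lemma A.3** *There is a constant $C_0$ such that every $e\in C(\overline R)$ equals $\bar a$ on $\overline R$ for some $a\in\mathcal A$ with $\|a\|_\infty\le C_0\|e\|_\infty$.*

PROOF: Fix a continuous $0\le\chi\le1$ supported in $R'$ and equal to $1$ on $\overline R$. On $C(R')$ define

$$Sp(x)=\sum_{k\ne0}\operatorname*{Av}_\theta\,(\chi p)(x+2k\theta).$$

The sum is finite. Each term of $S^2p(x)$ is the average over $\theta,\theta'$ of

$$\chi(x+2k\theta)\,(\chi p)(x+2k\theta+2k'\theta').$$

Approximate the first factor uniformly by sums of products $\alpha(x)\beta(\theta)$. The law of $2k\theta+2k'\theta'$ is absolutely continuous, so each resulting operator is a convolution with an $L^1$ function, composed with multiplications. By the Arzelà–Ascoli theorem $S^2$ is compact. Hence the Fredholm alternative applies to $1+S$.

If $p+Sp=0$ and $h=\chi p$, then

$$0=\int h\,(p+Sp)\ge\int h\,\overline{\Sigma h}=\operatorname*{Av}_\theta\int_{0\le x\cdot\theta<2}(\Sigma h)^2dx .$$

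So $h=0$, and $p=-Sp=0$. Thus $1+S$ is invertible. Extend $e$ to $R'$ without increasing its norm, solve $p+Sp=e$, and take $a=\Sigma(\chi p)$. ∎

Call $u\in C(\overline R)$ a *subsolution* if $1-u^2=\bar a$ on $\overline R$ for some $a\in\mathcal A$ with $\inf a>0$. As in [13], we push $u$ toward ±1 by adding modulated waves. The difficulty here is that each amplitude must be periodic in the direction of its wave, and that the result must again be a subsolution.

**Lemma A.4** *There is $c>0$, depending only on $\sigma$, with the following property. For every subsolution $u$ there are invisible functions $w_n\rightharpoonup0$ such that each $u+w_n$ is a subsolution and*

$$\lim_n\int_Rw_n^2\ge c\Big(\int_R(1-u^2)\Big)^3 .$$

PROOF: Let $a$ be as in the definition and put $V=\bar a$ on the plane. Extend $u$ continuously with $|u|\le1$. Choose continuous cutoffs $\chi_0,\chi$ with values in $[0,1]$ such that $\chi_0=1$ on $\overline R$, $\chi=1$ on $\operatorname{supp}\chi_0$, and $\operatorname{supp}\chi\subset R'\cap\{V\le2\}$.

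*Step 1: the variance to be added.* Put

$$c_0=\frac1{48L^2},\qquad\omega=\frac1{1+\Sigma(\chi/V)},\qquad m=\frac{c_0^2}{6}\,a\omega^2 .$$

Then $\omega,m\in\mathcal A$ and $m\le a/4$. Also $\omega\le V$ wherever $\chi=1$. By the periodicity of $a$,

$$\int_R\overline{a/\omega}\le\int_RV+L\int\frac{\chi}{V}\,\bar a\le2L|R'| .$$

Hölder's inequality applied to $a=(a\omega^2)^{1/3}(a/\omega)^{2/3}$ now gives

$$\int_R\bar m\ge2c\Big(\int_RV\Big)^3, \tag{8}$$

with $c>0$ depending only on $\sigma$.

*Step 2: periodic amplitudes with little overlap.* Partition the circle into $M$ short arcs of normalized lengths $\ell_i$. Choose a rational point $\theta_i$ in each arc, and set $a_i=\ell_i\,a(\cdot,\theta_i)$ and $m_*=\sum_i\ell_i\,m(\cdot,\theta_i)$. For a fine enough partition we have $a_i\le1$ everywhere, $\sum_i a_i\le3$ on $\operatorname{supp}\chi$, and

$$C_0\|m_*-\bar m\|_{C(\overline R)}\le\tfrac18\inf a,\qquad\int_Rm_*\ge\tfrac12\int_R\bar m . \tag{9}$$

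Let $(U,Y)$ be uniform on $(\mathbb R/\mathbb Z)^M\times(\mathbb R/\mathbb Z)^M$. Define

$$s_i(x,U)=\Big(1-\frac{2\operatorname{dist}(U_i,\mathbb Z)}{a_i(x)}\Big)_+,$$

$$D_i(x,U)=1+\sum_k\chi(x+2k\theta_i)\sum_{l\ne i}s_l(x+2k\theta_i,U).$$

Both are continuous and $2\theta_i$-periodic in $x$, and for fixed $x$ they are independent. We have $\mathbb Es_i=a_i/2$ and $\mathbb Es_i^2=a_i/3$. Hence $\mathbb ED_i\le3L$, and $\mathbb ED_i^{-2}\ge(3L)^{-2}$ by Jensen's inequality. Where $\chi=1$ we have $D_i\ge\sum_ls_l$, so $\sum_is_i/D_i\le1$ there. Put

$$b_i(x,U)=\frac{c_0\,\omega(x,\theta_i)}{(\mathbb ED_i^{-2})^{1/2}}\,\frac{s_i}{D_i},\qquad W(x,U,Y)=\sum_ib_i\cos2\pi Y_i .$$

Then $\mathbb EW=0$ and $\mathbb EW^2=m_*$. Where $\chi=1$ we also have $|W|\le V/(16L)$. Consequently the continuous function

$$F=\chi_0\,(2uW+W^2-m_*)/V$$

satisfies $\mathbb EF=0$ and $|F|\le1/(4L)$.

*Step 3: invisible waves.* Let $\zeta_1<\zeta_2<\cdots$ be the positive zeros of $J_1$, so that $\zeta_{n+1}-\zeta_n\to\pi$. We claim that if $b$ is continuous and $2\theta$-periodic, then the distance in $C(\overline R)$ from $b(x)\cos(\zeta_n\theta\cdot x)$ to the continuous invisible functions tends to zero.

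Take $\theta=e_1$. By uniform approximation it suffices to treat $be^{i\zeta_nx_1}$ with $b=e^{i(\pi px_1+\eta x_2)}$, $p\in\mathbb Z$, and then take real parts. The frequency $(\zeta_n+\pi p,\eta)$ differs by $o(1)$ from $\big((\zeta_{n+p}^2-\eta^2)^{1/2},\eta\big)$. A wave with the latter frequency has zero disk integrals. This proves the claim.

Let $N$ be a common denominator of the coordinates of all the $\theta_i$. For each integer $n$ substitute

$$U_i=Nn^ix_1,\qquad Y_i=\xi_i\,\theta_i\cdot x/2\pi,$$

where the $\xi_i$ are zeros of $J_1$ with $\xi_1\ge2\pi Nn^{M+1}$ and $\xi_{i+1}\ge n\xi_i$. Denote the resulting functions of $x$ by $W_n$ and $F_n$. Each $b_i(x,U(x))$ is still $2\theta_i$-periodic. By the claim, we may take the $\xi_i$ so large that $W_n$ is within $1/n$ on $\overline R$ of a continuous invisible function $w_n$.

Under this substitution, each nontrivial character of the torus becomes a plane wave whose frequency tends to infinity with $n$. Approximating by Fejér sums in $(U,Y)$ gives

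$$w_n\rightharpoonup0,\qquad\int_Rw_n^2\to\int_Rm_* .$$

With (8) and (9), this is the required lower bound. The same approximation shows that, for $k\ne0$,

$$\operatorname*{Av}_\theta\,a(x,\theta)F_n(x+2k\theta)\to0\quad\text{uniformly on }\overline R. \tag{10}$$

Here we use $\mathbb EF=0$, and the fact that $\operatorname{Av}_\theta\beta(\theta)e^{i\xi\cdot\theta}\to0$ as $|\xi|\to\infty$, uniformly for $\beta$ in a compact subset of $C(S^1)$.

*Step 4: the new subsolution.* Define

$$a^{(n)}=a-m-a\,\Sigma F_n\in\mathcal A .$$

Since $|\Sigma F_n|\le1/4$, we have $a^{(n)}\ge a/2$. By (10), only the term $k=0$ of $\Sigma F_n$ contributes to the average in the limit. So, uniformly on $\overline R$,

$$\overline{a^{(n)}}=V-\bar m-VF_n+o(1)=1-(u+w_n)^2+(m_*-\bar m)+o(1).$$

By (9) and Lemma A.3, for large $n$ the last two terms can be removed by adding an element of $\mathcal A$ of norm at most $\frac14\inf a$. Hence $u+w_n$ is a subsolution for all large $n$, and we discard the other indices. ∎

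**Lemma A.5** *Every weak neighborhood of a subsolution $u_0$ contains a continuum of binary metamers of $u_0$.*

PROOF: We use the Baire category argument of [7]. Let $X$ be the weak closure in $L^2(R)$ of the subsolutions that are metamers of $u_0$. It is compact and metrizable, and its elements are images and metamers of $u_0$. The function $P(u)=\int_Ru^2$ is lower semicontinuous on $X$, so its continuity points form a dense $G_\delta$ set.

Let $f$ be a continuity point, and take subsolutions $u_k\rightharpoonup f$ in $X$. Lemma A.4 gives subsolutions $u_k'\rightharpoonup f$ in $X$ with

$$P(u_k')\ge P(u_k)+c\,(|R|-P(u_k))^3-1/k .$$

Passing to the limit gives $P(f)=|R|$, so $f$ is binary.

An isolated point of $X$ would be both a subsolution and binary, which is impossible. So $X$ is perfect, and a dense $G_\delta$ subset has a continuum of points in every nonempty open set. ∎

PROOF OF PROPOSITION 5.1: For (a), let $f_n\rightharpoonup g$ be binary metamers of $g$. Apply Lemma A.2 to $w_n=f_n-g$, noting that $w_n^2\rightharpoonup1-g^2$.

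For (b), write $\Lambda=\Lambda_\rho(g)$. We claim that $\Lambda-g^2$ lies in the closure in $C(\overline R)$ of the cone $\{\bar a:0\le a\in\mathcal A\}$.

Otherwise, the Hahn–Banach theorem gives a signed measure $\eta$ on $\overline R$ which is nonnegative on the cone and has $\int(\Lambda-g^2)d\eta<0$. Convolve $\eta$ with a narrow nonnegative mollifier to obtain $h\in C_c(B_\rho)$ with $\int h(\Lambda-g^2)<0$. Mollification in $x$ preserves the nonnegative elements of $\mathcal A$, so $\int h\bar a\ge0$ for all of them.

Take $a=\psi(\theta)\Sigma\varphi$, with $0\le\varphi\in C_c(\mathbb R^2)$ and $0\le\psi\in C(S^1)$. This gives $\operatorname{Av}_\theta\int\varphi\psi\,\Sigma h\,dx\ge0$, and hence $\Sigma h\ge0$. The weight $h/\int h$ now contradicts the definition of $\Lambda$, which proves the claim.

Thus $1-g^2=(1-\Lambda)+\bar a+e$ on $\overline R$, with $a\ge0$ and $C_0\|e\|_\infty<1-\Lambda$. By Lemma A.3, $g$ is a subsolution, and Lemma A.5 completes the proof. ∎

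PROOF OF PROPOSITION 5.2: (a) It suffices to treat a binary image $f$ which is constant on the cells of a square grid. For $0<\gamma<1$ and $\delta>0$ put

$$b=\min\big(1,\operatorname{dist}(\cdot,\text{grid lines})/\delta\big),\qquad u_0=\gamma bf,\qquad a=1-\gamma^2+\gamma^2\,\Sigma\big(\chi(1-b^2)\big),$$

with $\chi$ as in Lemma A.3. On $\overline R$, the difference $\bar a-(1-u_0^2)$ is a finite sum of circular averages of a bounded function supported within $\delta$ of finitely many lines. It therefore tends to zero uniformly as $\delta\to0$. By Lemma A.3, $u_0$ is a subsolution for small $\delta$.

For binary $f'$ we have $\|f'-f\|_2^2=2|R|-2\int f'f$. This is as small as we wish when $\gamma$ is near $1$, $\delta$ is small, and $f'$ is weakly near $u_0$. Now apply Lemma A.5.

(b) Fix $0<\epsilon<\min(1/2,\sigma-3)$ and a nonzero smooth $0\le\beta\le1$ supported in $B_\epsilon$. Put $g_0=1-\beta$. We show that $\gamma g_0$ has no binary metamer when $\gamma<1$ is close to $1$.

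Otherwise there are $\gamma_n\uparrow1$ and binary $f_n$ such that $w_n=f_n-\gamma_ng_0$ is invisible. The annulus $\epsilon<|x|<\sigma$ is covered by unit disks on which $f_n$ has average $\gamma_n$. So $w_n\to0$ in $L^1$ on the annulus.

Any weak limit point of $w_n$ is therefore supported in $\overline{B_\epsilon}$, and has zero integral over every unit disk of the plane. Taking Fourier transforms shows that it is zero. Hence $w_n\rightharpoonup0$ and $w_n^2\rightharpoonup1-g_0^2$.

Choose $0\le h_1\in C_c(B_{\sigma-1})$ which vanishes on $B_\epsilon$ and equals $1$ on $2-\epsilon\le|x|\le2+\epsilon$. Let $h=h_1-\beta$. A progression of step length $2$ has at most one point in $B_\epsilon$, and at its next point $h_1=1$. So $\Sigma h\ge0$. But

$$\int h(1-g_0^2)=-\int\beta(1-g_0^2)<0,$$

contradicting Lemma A.2. ∎
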